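# What Representation Alignment Can Teach: A Variance Law for Flow Matching on Finite-State Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning hidden states with a pretrained encoder speeds up flow matching. Experiments by Yang et al. (2026) locate the benefit at times $t$ where the conditional velocity variance $\mathcal V_{\rm CFM}(t)$ is small. We prove a quantitative form of this observation for *finite-state data*: hidden Markov sequences of patches from a known finite set, with an encoder that reports the posterior of each hidden state. No rank or mixing condition is needed.

SGD on a recurrent velocity model, with a heavily weighted cross-entropy alignment loss at time $t$, reaches squared Wasserstein error $4t^2\mathcal V_{\rm CFM}(t)+\epsilon$ in polynomially many steps. For training by noisy population gradients with patchwise alignment at times $\ge t$, this is optimal in the worst case up to an absolute constant. For fixed $t$, dimension $d$ and $1/d\le v\le d^{1-c}$, there are data with $t^2\mathcal V_{\rm CFM}(t)\le v$ on which every architecture needs $\exp(d^{\Omega(1)})$ gradient queries to get error below $v/1600$.

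For an explicit four-state family, the query cost changes from polynomial to stretched exponential exactly at the split point of the variance curve. Without alignment it is $\exp(\Omega(d/\log d))$, even with zero-variance velocity targets.

## 1. Introduction

Flow matching learns a generative model by regressing a velocity field on noisy data (Lipman et al., 2023; Liu et al., 2023). Representation alignment (REPA) adds a second task: from the noisy input, predict patch by patch the features that a frozen encoder assigns to the clean input (Yu et al., 2025). This extra task can shorten training by an order of magnitude.

Yang et al. (2026) related the gain to the variance $\mathcal V_{\rm CFM}(t)$ of the regression target. They divide the path at a split point $\xi$ into a *low-variance regime* near the data and a *high-variance regime* near the prior. In their experiments, alignment helps in the first regime and does almost nothing in the second, which motivates their variance-aware weighting, VA-REPA.

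This finding lacks a theory. The flow matching loss already determines the data law, so it is not obvious what an auxiliary loss can add. It is also not obvious why the variance of the *velocity* should govern a loss on *features*.

We answer both points for hidden Markov data whose encoder reports the posterior of the hidden state.

- **Alignment at one time trains all noisier times.** For a recurrent velocity model, the correlation of the alignment gradient at time $t$ with the parameter error bounds the excess flow matching loss on all of $[t,1]$, up to an arbitrarily small slack. SGD therefore converges from every initialization (Theorems 3.1 and 3.2). This part extends to arbitrary quantized data, with an additive term that measures the quality of the encoder.
- **The variance is the attainable error.** Polynomial training reaches squared Wasserstein error $4t^2\mathcal V_{\rm CFM}(t)+\epsilon$. When the variance level lies between $1/d$ and $d^{1-c}$, improving on this by more than a constant factor has stretched exponential cost in the worst case (Theorem 3.3).
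- **The split point is a computational threshold.** For an explicit family, alignment at any fixed $t<\xi$ makes training polynomial, while alignment restricted to $[t,1]$ with $t>\xi$ does not. Without alignment, the cost is $\exp(\Omega(d/\log d))$ (Theorem 4.1).

The upper bounds use single-example SGD with a cross-entropy alignment loss, a large alignment weight, and no backpropagation of that loss through the recurrence. The lower bounds are unconditional and allow any architecture, optimizer and patchwise loss. They assume that training sees population gradients with bounded integrands and Gaussian noise.

## 2. Variance and Alignment in Flow Matching

**Flow matching.** Let $x_0\sim q$ on $\mathbb R^d$ and let $Z\sim\mathcal N(0,I)$ be independent of it. We use the linear path $x_t=(1-t)x_0+tZ$, with density $p_t$ and noise level $\sigma_t=t/(1-t)$. The conditional velocity is $(x_t-x_0)/t$, and its conditional mean given $x_t$ is the marginal velocity $v_t(x_t)$. The variance $\mathcal V_{\rm CFM}(t)$ is the mean squared difference between the two, so

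$$t^2\,\mathcal V_{\rm CFM}(t)=\mathbb E\|x_0-\mathbb E[x_0\mid x_t]\|^2. \tag{1}$$

Let $q,q'$ be finitely supported, and let $p'_t,v'_t$ belong to $q'$. The mismatched estimation identity (Verdú, 2010; Song et al., 2021) reads

$$\mathrm{KL}(p_t\|p_t')=\int_t^1\frac{1-\tau}{\tau}\,\mathbb E_{p_\tau}\|v'_\tau-v_\tau\|^2\,d\tau. \tag{2}$$

Thus the divergence at time $t$ is the weighted excess flow matching loss on $[t,1]$. In particular, it is nonincreasing in $t$.

**Data and encoders.** A sample consists of $m$ patches $x_0^1,\dots,x_0^m\in\mathbb R^b$, so $d=mb$. Fix a set $\mathcal S$ of $w$ states and a known map $u:\mathcal S\to\mathbb R^b$, and suppose that $q$ is supported on $u(\mathcal S)^m$.

An *encoder* assigns to each position $i$ a probability vector $f_i(x_0)$ on the states $s$ with $u(s)=x_0^i$. Any finite-valued patch feature has this form once the patch itself is appended to it.

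A *state sequence* is a random sequence $s_1,\dots,s_m$, drawn together with $x_0$ and independently of $Z$, such that $\mathbb P(s_i=\cdot\mid x_0)=f_i(x_0)$. We let $s_0$ be a fixed state. The *defect* of the encoder is

$$\mathcal M(q,f)=\min\sum_{i=1}^m I(s_i;\,x_0^{<i}\mid s_{i-1}),$$

where the minimum is over state sequences. It is small when each feature summarizes what the earlier patches say about the next feature.

We call $(q,f)$ a *finite-state pair* if some state sequence is a Markov chain, with transitions that may depend on the position. Then $\mathcal M(q,f)=0$. Every hidden Markov model with finitely many states and outputs gives such a pair: include the output in the state, and let $f_i$ be the posterior of that state.

**Training with noisy gradients.** For lower bounds we use a Gaussian form of the statistical query model (Kearns, 1998; Abbe & Sandon, 2020). A *$t$-learner* knows $\mathcal S$, $u$ and the family containing $(q,f)$. It adaptively makes queries of two kinds.

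- A *data query* is a function $\phi$ with values in $[-1,1]$. The answer is $\mathbb E\,\phi(x_0)+\mathcal N(0,1)$.
- An *alignment query* is a position $i$ and a function $\psi$ with values in $[-1,1]$. The answer is $\mathbb E\,\psi(x_t,f_i(x_0))+\mathcal N(0,1)$.

The noises are independent. The learner has unlimited computation and outputs any law $\hat q$ on $\mathbb R^d$.

To see what this covers, take a network with $P$ parameters. Train it on flow matching at all times, plus a sum of $m$ patchwise alignment losses at times $\tau\ge t$. Since $x_\tau$ can be generated from $x_t$ with independent noise, each coordinate of the population gradient is a sum of $m+1$ expectations of the two kinds above.

Suppose the integrands are bounded by $G$ and each coordinate is perturbed by $\mathcal N(0,\rho^2)$. By averaging repeated queries, one training step can be simulated exactly with $P(m+1)\lceil(m+1)G^2/\rho^2\rceil$ queries. Replacing the conditional velocity by the StableVM target of Yang et al. (2026), or by $v_t$ itself, leaves the population gradient unchanged. These objectives are therefore covered too.

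We can now state two questions. (1) What error can efficient training reach with alignment at time $t$? (2) How does the cost of learning change as $t$ crosses the split point?

## 3. Variance-Driven Guarantees and Limits for Alignment

### 3.1. Alignment at One Time Trains All Noisier Times

**Velocity model.** The parameters are $m$ row-stochastic $w\times w$ matrices $\theta=(\theta_1,\dots,\theta_m)$, shared across all times. For $\alpha\in(0,1/2]$, let $\Theta_\alpha$ be the convex set on which all entries are at least $\alpha/w$.

Write $\varphi_t(\cdot\mid s)$ for the density of $\mathcal N((1-t)u(s),t^2I_b)$. Starting from the point mass $h_0$ at $s_0$, the network computes

$$\pi_i=h_{i-1}\theta_i,\qquad \kappa_i=\sum_s\pi_i(s)\varphi_t(x^i\mid s),\qquad h_i(s)=\frac{\pi_i(s)\varphi_t(x^i\mid s)}{\kappa_i}.$$

Its output is

$$v_\theta(x,t)=-\frac{1}{1-t}\Big(x+t\,\nabla_x\sum_i\log\kappa_i\Big).$$

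This is the forward recursion of the hidden Markov law $q_\theta$ with transitions $\theta_i$ and patches $u(s_i)$. Hence $\prod_i\kappa_i$ is the density $p_t^\theta$ of that law at time $t$, and $v_\theta$ is its marginal velocity. Exact integration of $v_\theta$ generates $q_\theta$.

**Training objective.** We align $\pi_i$, computed from $x_t$, with the encoder by cross-entropy:

$$\ell_{\rm RA}=-\sum_{i=1}^m\sum_s f_i(x_0)(s)\log\pi_i(s).$$

In differentiating the $i$th term we hold $h_{i-1}$ fixed. The resulting stochastic gradient has entries

$$\hat g_i(r,s)=-\frac{h_{i-1}(r)\,f_i(x_0)(s)}{\pi_i(s)}. \tag{3}$$

Let $g_t(\theta)=\mathbb E\,\hat g$ at time $t$. Although the flow matching loss is not convex in $\theta$, this gradient controls it everywhere.

**Theorem 3.1.** *For every $q$ on $u(\mathcal S)^m$ and every encoder $f$, there is $\theta^\circ\in\Theta_\alpha$ such that, for all $t\in(0,1)$ and all $\theta\in\Theta_\alpha$,*

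$$\langle g_t(\theta),\theta-\theta^\circ\rangle\ \ge\ \int_t^1\frac{1-\tau}{\tau}\,\mathbb E\|v_\theta(x_\tau,\tau)-v_\tau(x_\tau)\|^2\,d\tau-\mathcal M(q,f)-2m\alpha.$$

Each layer is trained on the imperfect output of the previous one, so errors might be expected to multiply along the recurrence. In relative entropy they telescope instead. The proof is in Appendix A.1.

**Algorithm.** Let $\omega$ be a probability measure on $(0,1)$, such as any of the normalized VA-REPA weightings. Start anywhere in $\Theta_\alpha$. At step $n$, draw fresh $x_0$, $Z$ and $t\sim\omega$, and set

$$\theta^{n+1}=\mathrm{Proj}_{\Theta_\alpha}\big(\theta^n-\gamma(\hat g+c_n/\lambda)\big). \tag{4}$$

Here $\lambda$ is the alignment weight, and $c_n$ is a stochastic flow matching gradient clipped to norm $1$. Return an iterate $\hat\theta$ chosen uniformly from $\theta^1,\dots,\theta^N$. The analysis uses only $\|c_n\|\le1$, so all the guaranteed progress comes from alignment.

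**Theorem 3.2.** *Let $(q,f)$ be as in Theorem 3.1 and let $\epsilon\in(0,1)$. Choose*

$$\alpha=\frac{\epsilon}{6m},\qquad N\ge\frac{72^2m^4w^5}{\epsilon^4},\qquad\lambda\ge\frac{3\sqrt{2mw}}{\epsilon},\qquad\gamma=\frac{\alpha}{2w^{3/2}\sqrt N}.$$

*Then, for every $t\in(0,1)$ with $\omega((0,t])>0$,*

$$\mathbb E\,\mathrm{KL}(p_t\|p_t^{\hat\theta})\le\frac{\mathcal M(q,f)+\epsilon}{\omega((0,t])}.$$

*For $\omega$ concentrated at $t$ and $c_n=0$, a $t$-learner attains the same bound with $Nmw^2$ queries.*

The proof is in Appendix A.2.

### 3.2. The Variance Is the Attainable Error

Theorem 3.2 holds in both regimes, but it only concerns the flow on $[t,1]$. Our main result quantifies what remains unlearned about the data. Let $D$ be the diameter of $u(\mathcal S)^m$ and put $B^2=1+D^2+\sigma_t^2d$.

**Theorem 3.3.** *Fix $t\in(0,1)$.*

*(a) Let $\epsilon\in(0,1)$ and $\omega((0,t])>0$. Algorithm (4), with $N$ and $\lambda$ polynomial in $m,w,B,1/\epsilon$ and $1/\omega((0,t])$, satisfies*

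$$\mathbb E\,W_2^2(q_{\hat\theta},q)\le4t^2\,\mathcal V_{\rm CFM}(t)+\epsilon$$

*for every finite-state pair. A $t$-learner attains this bound with polynomially many queries.*

*(b) There are $c_t,L_t>0$, depending only on $t$, with the following property. Let $v\ge1/d$ and $d/\lceil v\rceil\ge L_t$. There is a finite family of finite-state pairs on $\{\pm1\}^d$, with $b=1$ and $w\le d$, all satisfying $t^2\mathcal V_{\rm CFM}(t)\le v$, such that every $t$-learner with at most*

$$\exp\big(c_t\,(d/\lceil v\rceil)^{1/3}\big)$$

*queries has $\mathbb E\,W_2^2(\hat q,q)\ge v/1600$ on a uniformly random member.*

The variance here is that of the full data law. It can be small even when individual patches are unreadable, because other patches may determine them.

**Idea of the lower bound.** We hide a parity constraint between two *masks*. Each mask encodes a sign that is visible in the clean data and almost invisible at time $t$. The encoder carries a running parity from one mask to the other, so any single feature looks like a fresh coin given $x_t$.

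The difficulty is to hide a sign without creating much variance. Encoding it as the parity of many patches hides it only to an accuracy exponentially small in the variance, which is too weak for part (b). We use sparse strings whose weights have many matching moments. A mask of length $n$ then has constant variance and hides its sign to accuracy $\exp(-\Omega(n^{1/3}))$.

Part (a) is proved in Appendix A.3, and part (b) in Appendices A.4 and A.5.

## 4. A Sharp Split Point

We next follow one family along the whole path. Let $m\ge6$ be divisible by $3$, and let $\Gamma\subset[m]$ contain the first and last thirds of the positions. Its middle part is unknown.

Let $q_\Gamma$ be the law of $(a_1\mathbf 1_b,\dots,a_m\mathbf 1_b)$, where $a\in\{\pm1\}^m$ is uniform subject to $\prod_{i\in\Gamma}a_i=1$. The encoder returns the point mass at

$$s_i=\Big(a_i,\ \prod_{j\in\Gamma,\ j\le i}a_j\Big).$$

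This is a finite-state pair with four states.

Let $T^*(t)$ be the least number of queries with which a $t$-learner achieves $\mathbb E\,\mathrm{TV}(\hat q,q_\Gamma)\le1/10$ for all $\Gamma$. Define the normalized variance $\bar{\mathcal V}(t)=\max_\Gamma t^2\mathcal V_{\rm CFM}(t)/b$.

**Theorem 4.1.** *(a) Without alignment queries, this accuracy requires at least $2^{m/3}/16$ queries.*

*(b) If $0<\sigma_t\le\sqrt b$, then, for an absolute constant $C$,*

$$\tfrac1{16}\,e^{\bar{\mathcal V}(t)/5}\ \le\ T^*(t)\ \le\ C\,m^5e^{12\bar{\mathcal V}(t)}.$$

*(c) Fix $\xi,t\in(0,1)$, set $b=\lceil2\sigma_\xi^2\log m\rceil$ and $\beta=1-\sigma_\xi^2/\sigma_t^2$, and let $m\to\infty$. Then:*

| Regime | $\mathcal V_{\rm CFM}(t)$, for every $\Gamma$ | $T^*(t)$ |
|---|---|---|
| $t<\xi$ | $o(1)$ | $O(m^5)$ |
| $t>\xi$ | $m^{\beta+o(1)}$ | $\exp(m^{\beta+o(1)})$ |

The proof is in Appendix A.6. In part (c), $m$ is of order $d/\log d$. Flow matching alone therefore costs $\exp(\Omega(d/\log d))$ queries, while alignment at a single low-variance time brings the cost down to a polynomial. On this family, no unbiased reduction of the target variance can replace alignment.

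## 5. Related Works

**Representation alignment.** REPA is due to Yu et al. (2025). The link with the variance curve, and the proposal to align in the low-variance regime, are due to Yang et al. (2026), whose evidence is experimental. Wang et al. (2026) study empirically which layers benefit from alignment. The preprint *Extra Dimensions, Simpler Flows* (arXiv:2612.46178) relates the gain from pretrained representations to velocity ambiguity and gradient variance. Our separation has a different source, since it persists with zero-variance targets. We are not aware of an earlier superpolynomial separation for REPA, or of matching bounds in terms of the alignment time.

**Intermediate supervision and hidden Markov models.** Parity makes hidden Markov models hard to learn (Kearns et al., 1994; Mossel & Roch, 2005), and our treatment of data queries is the standard Fourier argument (Blum et al., 1994). Supervision of intermediate computations is known to remove such obstacles (Shalev-Shwartz et al., 2017; Wies et al., 2023). Bshouty et al. (2003) quantify how input noise hides high-degree Fourier coefficients, which is the mechanism behind Theorem 4.1.

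Lee et al. (2023) learn partially observed systems when the whole hidden trajectory is revealed afterwards. Our learner sees one feature per query, paired with a noisy input. Training a filter on its own intermediate states by no-regret learning comes from inference machines (Ross et al., 2011; Sun et al., 2016). Theorem 3.1 connects that idea to the flow matching loss, and the SGD analysis follows Zinkevich (2003).

**Moment matching.** Our sparse masks modify Špalek's (2008) dual polynomial for OR, adding one node to bound the first moment. Hiding information in the distribution of Hamming weights, with exponent $n^{1/3}$, is known from noisy population recovery (Polyanskiy et al., 2017; De et al., 2020). We use it to defeat alignment at constant velocity variance.

## 6. Conclusion

For finite-state pairs trained through noisy gradients, $t^2\mathcal V_{\rm CFM}(t)$ is, up to constants and over the range of Theorem 3.3, the worst-case error that efficient patchwise alignment at time $t$ leaves behind. On an explicit family, the split point of the variance curve is also the boundary of efficient training.

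The results have limits. The upper bounds do not cover transformers, cosine losses or discretization of the sampler. The lower bounds are worst-case statements, and they do not cover exact minibatch gradients, from which a network can read individual examples. We also do not prove that restricting alignment is strictly better than applying it uniformly.

Finally, the patchwise assumption is essential. When the states are functions of $x_0$, the matrix $\mathbb E[f_{i-1}\otimes f_i]$ reveals the transitions directly. Losses that couple different patches, as in Xu et al. (2026), are therefore outside the barrier proved here.

## A. Proofs

### A.1. Proof of the Gradient Inequality (Theorem 3.1)

Take a state sequence attaining $\mathcal M(q,f)$. One exists by compactness, since all the variables take finitely many values. Put $\theta_i^*(r,s)=\mathbb P(s_i=s\mid s_{i-1}=r)$, with any probability vector in rows of probability zero. Define

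$$\theta^\circ_i(r,s)=(1-\alpha)\theta_i^*(r,s)+\alpha/w.$$

Fix $t$ and $\theta$, and write $x=x_t$. Define the prediction, filtering and observation errors

$$
\begin{aligned}
P_i&=\mathbb E\,\mathrm{KL}\big(\mathbb P(s_i=\cdot\mid x^{<i})\,\|\,h_{i-1}\theta_i\big),\\
F_i&=\mathbb E\,\mathrm{KL}\big(\mathbb P(s_i=\cdot\mid x^{\le i})\,\|\,h_i\big),\\
O_i&=\mathbb E\,\mathrm{KL}\big(p_t(x^i\mid x^{<i})\,\|\,p_t^\theta(x^i\mid x^{<i})\big).
\end{aligned}
$$

Let $P_i^\circ$ be $P_i$ with $\theta_i$ replaced by $\theta_i^\circ$ and with the *same* $h_{i-1}$. Both $P_i$ and $P_i^\circ$ are at most $\log(w/\alpha)$, and $F_0=0$.

*Convexity.* We have $\mathbb P(s_i=\cdot\mid x_0,Z)=f_i(x_0)$. So the expectation of the $i$th alignment term is $\mathbb E[-\log(h_{i-1}\theta_i)(s_i)]$, which equals $P_i$ plus a conditional entropy that does not depend on $\theta$. With $h_{i-1}$ fixed, it is convex in $\theta_i$. Hence

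$$\langle g_t(\theta),\theta-\theta^\circ\rangle\ge\sum_i(P_i-P_i^\circ). \tag{5}$$

*Observation step.* Given $s_i$ and $x^{<i}$, the patch $x^i$ has density $\varphi_t(\cdot\mid s_i)$ under both the truth and the model. The expected divergence between the two conditional laws of $(s_i,x^i)$ given $x^{<i}$ is therefore $P_i$. Applying the chain rule in the other order gives

$$P_i=O_i+F_i. \tag{6}$$

In particular, all these quantities are finite.

*Prediction step.* Given $x^{<i}$, compare the true law of $(s_{i-1},s_i)$ with the law $h_{i-1}(r)\theta_i^\circ(r,s)$. Passing to the second coordinate cannot increase divergence. By the chain rule,

$$
\begin{aligned}
P_i^\circ&\le F_{i-1}+\mathbb E\log\frac{\mathbb P(s_i\mid s_{i-1},x^{<i})}{\theta_i^\circ(s_{i-1},s_i)}\\
&\le F_{i-1}+I(s_i;x^{<i}\mid s_{i-1})+\log\frac1{1-\alpha}\\
&\le F_{i-1}+I(s_i;x_0^{<i}\mid s_{i-1})+2\alpha.
\end{aligned}\tag{7}
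$$

The last line uses that $x^{<i}$ is obtained from $x_0^{<i}$ with independent noise.

Insert (6) and (7) into (5). The filtering errors telescope, leaving

$$\langle g_t(\theta),\theta-\theta^\circ\rangle\ge\sum_iO_i+F_m-\mathcal M(q,f)-2m\alpha.$$

Finally, $F_m\ge0$ and $\sum_iO_i=\mathrm{KL}(p_t\|p_t^\theta)$. Apply (2). ∎

### A.2. Proof of Convergence (Theorem 3.2)

The diameter of $\Theta_\alpha$ is at most $R=\sqrt{2mw}$. Since $\pi_i(s)\ge\alpha/w$, formula (3) gives $\|\hat g\|^2\le mw^2/\alpha^2$.

Each coordinate of $g_t$ is $w/\alpha$ times the mean of an alignment query. Replacing $\hat g$ by the rescaled answers to these $mw^2$ queries keeps it unbiased, with noise of total variance $mw^4/\alpha^2$. In both cases $\mathbb E\|\hat g\|^2\le G^2$, where $G=\sqrt{2m}\,w^2/\alpha$. Since $G,\lambda\ge1$, we get $\mathbb E\|\hat g+c_n/\lambda\|^2\le4G^2$.

Projection does not increase the distance to $\theta^\circ$, so

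$$\|\theta^{n+1}-\theta^\circ\|^2\le\|\theta^n-\theta^\circ\|^2-2\gamma\langle\hat g,\theta^n-\theta^\circ\rangle+\frac{2\gamma R}{\lambda}+\gamma^2\|\hat g+c_n/\lambda\|^2.$$

Take expectations, sum over $n$, and apply Theorem 3.1 and (2):

$$\mathbb E\int\mathrm{KL}(p_\tau\|p_\tau^{\hat\theta})\,\omega(d\tau)\le\mathcal M(q,f)+2m\alpha+\frac R\lambda+\Big(\frac{R^2}{2\gamma N}+2\gamma G^2\Big).$$

The bracket equals $4mw^{5/2}/(\alpha\sqrt N)$. By the choice of parameters, each of the three terms after $\mathcal M(q,f)$ is at most $\epsilon/3$. Since the divergence is nonincreasing in time, the left side is at least $\omega((0,t])\,\mathbb E\,\mathrm{KL}(p_t\|p_t^{\hat\theta})$. ∎

### A.3. Proof of the Upper Bound (Theorem 3.3(a))

The next lemma needs the variance of only one of the two laws.

**Lemma A.1.** *Let $q,q'$ be supported on $u(\mathcal S)^m$. Put $v=t^2\mathcal V_{\rm CFM}(t)$, computed for $q$, and $\Delta=\mathrm{KL}(p_t\|p'_t)$. Then*

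$$W_2(q,q')\le2\sqrt v+4B\Delta^{1/4}.$$

*Proof.* Write $\sigma=\sigma_t$ and $X=x_0+\sigma Z$. Let $p,p'$ be the densities of $X$ under $q,q'$, so that $\mathrm{KL}(p\|p')=\Delta$. The denoiser $\hat x(X)=\mathbb E_q[x_0\mid X]$ takes values in the convex hull of $u(\mathcal S)^m$, and

$$\sigma^2\operatorname{div}\hat x=\operatorname{Tr}\operatorname{Cov}_q(x_0\mid X)\in[0,D^2].$$

Gaussian integration by parts gives Stein's (1981) risk identity. Under either $q$ or $q'$,

$$\mathbb E\|\hat x(X)-x_0\|^2=\mathbb E\,\Psi(X)-\sigma^2d,\qquad\Psi(X)=\|\hat x(X)-X\|^2+2\sigma^2\operatorname{div}\hat x(X).$$

Under either law, $0\le\Psi(X)\le4D^2+2\sigma^2\|Z\|^2$, so $\Psi$ has $L^2$ norm at most $4B^2$. By Cauchy–Schwarz and the inequality $\int(\sqrt p-\sqrt{p'})^2\le\Delta$,

$$\Big|\int\Psi\,(p-p')\Big|\le8B^2\sqrt\Delta.$$

The risk of $\hat x$ is $v$ under $q$, so it is at most $v+8B^2\sqrt\Delta$ under $q'$.

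A maximal coupling of $p$ and $p'$ shows that the two laws of $\hat x(X)$ are within $D\sqrt{\mathrm{TV}(p,p')}\le B\Delta^{1/4}$ in $W_2$. The triangle inequality now gives

$$W_2(q,q')\le\sqrt v+B\Delta^{1/4}+\sqrt{v+8B^2\sqrt\Delta}\le2\sqrt v+4B\Delta^{1/4}.\qquad∎$$

To prove part (a), set $\Delta_0=(\epsilon/(32B^2))^4$. Apply Theorem 3.2 with accuracy $\Delta_0\,\omega((0,t])$. Since $\mathcal M(q,f)=0$, it gives $\mathbb E\Delta\le\Delta_0$ for $q'=q_{\hat\theta}$. By Jensen's inequality and $v\le B^2$,

$$\mathbb E\,W_2^2\le(2\sqrt v+4B\Delta_0^{1/4})^2\le4v+32B^2\Delta_0^{1/4}=4v+\epsilon.$$

The statement for $t$-learners follows from the last sentence of Theorem 3.2. ∎

### A.4. Masked Parity Blocks

Both lower bounds use the same construction. Patches are $\pm\mathbf 1_b$, and we identify them with signs.

Let $\nu_+,\nu_-$ be laws on $\{\pm1\}^n$ with disjoint supports. Let $\delta$ be the total variation distance between their noisy versions at time $t$. Fix integers $k\ge2$ and $\ell\ge1$, and a probability $\eta\in(0,1]$. For a *secret* $S\subset[k]$, write $\chi_S(y)=\prod_{j\in S}y_j$.

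A *block* is *off* with probability $1-\eta$, and then all its signs are $-1$. Otherwise it is *on*, and is generated as follows.

1. Draw a uniform sign $\zeta$ and an independent uniform $y\in\{\pm1\}^k$. Put $\zeta'=\zeta\chi_S(y)$.
2. Draw masks $A\sim\nu_\zeta$ and $A'\sim\nu_{\zeta'}$, independently given $(\zeta,y)$.
3. Output a flag $+1$, then $A$, then each $y_j$ repeated $\ell$ times, then $A'$.

When $\eta=1$, the flag may be omitted. Denote the law of the block by $Q_S$.

We require the encoder to have the following form, where "fixed" means independent of $S$.

- At the flag, and throughout an off block, its output is a fixed function of the flag.
- Inside a mask of an on block, its output is a fixed function of that mask.
- At a copy of $y_j$ in an on block, its output is a fixed function of $(y_j,\ \zeta\chi_{S\cap[j]}(y))$.

**Lemma A.2.** *Let the data consist of $J$ independent blocks with independent uniform secrets, followed by constant padding with constant features. Every $t$-learner with $T\le\min\{\delta^{-2},2^k\}/16$ queries satisfies*

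$$\mathbb E\,\mathrm{TV}(\hat q,q)\ge\eta/8,\qquad\mathbb E\,W_2^2(\hat q,q)\ge bJ\eta/8.$$

*For learners without alignment queries, the condition $T\le2^k/16$ suffices.*

*Proof.* Fix one block, with secret $S$, and condition on the other secrets. Averaging over the other blocks turns each query into a query about this block. An alignment query at an outside position becomes a function of the noisy block alone. We construct reference answers whose means do not depend on $S$.

*Data queries.* In the reference law, let $\zeta'$ be an independent uniform sign. On the event that the block is on, $Q_S$ has density $1+\zeta\zeta'\chi_S(y)$ with respect to this law. The true and reference means of $\phi$ therefore differ by

$$\eta\,\mathbb E_y[\chi_S(y)H(y)],\qquad H(y)=\mathbb E_{\rm ref}[\zeta\zeta'\phi\mid y,\text{on}]\in[-1,1].$$

By Parseval's identity, the squared difference averages to at most $2^{-k}$ over $S$.

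*Alignment queries.* Consider position $i$. In an on block, replace the noisy version of each mask that does not contain $i$ by an independent noisy sample of $(\nu_++\nu_-)/2$.

Condition on $\zeta$, $y$ and the mask containing $i$, if there is one. These determine the feature at $i$. Each replacement changes the conditional law by $\delta/2$ in total variation. There are at most two replacements, so the mean of the query changes by at most $2\delta$.

After the replacements, the pair $(x_t,f_i)$ in an on block is generated by a fixed rule from $y$ and at most one further sign. That sign is $\zeta$, $\zeta\chi_{S\cap[j]}(y)$ or $\zeta'$. Each of these is uniform and independent of $y$, whatever $S$ is. So the modified mean does not depend on $S$, and we take it as the reference mean.

*Transcripts.* Run the learner with the reference means and unit Gaussian noise. Its queries and output are then independent of $S$. By the chain rule, the divergence of this transcript from the true one is half the expected sum of the squared differences of means, with the expectation taken under the reference run. Its average over $S$ is at most

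$$\frac T2\max\{4\delta^2,2^{-k}\}\le\frac18.$$

The term $4\delta^2$ is absent when there are no alignment queries. By Pinsker's and Jensen's inequalities, the average total variation distance between the transcripts is at most $1/4$.

*Error.* Round each patch of a sample from $\hat q$ to the sign of its coordinate sum, and let $\hat Q$ be the resulting law of our block. For $S\ne S'$, the characters $\chi_S$ and $\chi_{S'}$ disagree on half of all $y$. Since the masks determine their signs, $\mathrm{TV}(Q_S,Q_{S'})=\eta/2$.

Hence at most one secret satisfies $\mathrm{TV}(\hat Q,Q_S)<\eta/4$. This event has probability at most $2^{-k}\le1/4$ in the reference run, and so at most $1/2$ in the true run. It follows that

$$\mathbb E\,\mathrm{TV}(\hat Q,Q_S)\ge\eta/8.$$

The first claim follows by data processing. For the second, a patch that rounds to the wrong sign is at squared distance at least $b$ from the true patch. Under any coupling of $\hat q$ and $q$, our block thus contributes at least $b\,\mathrm{TV}(\hat Q,Q_S)$ to the expected squared distance. Sum over the blocks. ∎

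### A.5. Proof of the Lower Bound (Theorem 3.3(b))

Here $b=1$ and $d=m$. The *weight* of a string is its number of $+1$ entries.

**Lemma A.3 (sparse masks).** *Put $\Lambda=e^{4/\sigma_t^2}$ and $K=\lfloor(n/(4e\Lambda))^{1/3}\rfloor$, and suppose that $K\ge2$. There are permutation-invariant laws $\nu_\pm$ on $\{\pm1\}^n$ such that:*

1. *their weights lie in disjoint subsets of $\{0,\dots,K^2\}$;*
2. *the mean weight under $(\nu_++\nu_-)/2$ is at most $16$;*
3. *$\delta^2\le\frac43\,4^{-K}$.*

*Proof.* Let $\Omega=\{j^2:0\le j\le K\}\cup\{2,3\}$, and define

$$\mu(r)=\frac{(K!)^2}{\prod_{r'\in\Omega\setminus\{r\}}(r-r')},\qquad r\in\Omega.$$

Up to a common factor, these are divided-difference weights on $K+3$ nodes. So $\sum_r\mu(r)P(r)=0$ for every polynomial $P$ of degree at most $K+1$.

We have $|\mu(0)|=1/6$. For $1\le j\le K$,

$$\prod_{0\le i\le K,\ i\ne j}|j^2-i^2|=\frac{(K-j)!\,(K+j)!}{2}\ge\frac{(K!)^2}{2}.$$

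Thus $|\mu(j^2)|\le2/((j^2-2)(j^2-3))\le4/j^4$ for $j\ge3$. All other nodes are at most $4$, so

$$\sum_r r|\mu(r)|\le4\sum_r|\mu(r)|+\sum_{j\ge3}\frac4{j^2}\le4\sum_r|\mu(r)|+2\le16\sum_r|\mu(r)|.$$

Rescale $\mu$ so that $\sum_r|\mu(r)|=2$. Since $\sum_r\mu(r)=0$, its positive and negative parts $\mu_\pm$ are probability vectors. Define $\nu_\pm$ by drawing $r\sim\mu_\pm$ and then a uniform string of weight $r$. This is possible because $K^2\le n$, and it proves claims 1 and 2.

For claim 3, divide the observation by $1-t$ and use $\mathcal N(-\mathbf 1,\sigma_t^2I_n)$ as base measure. Changing coordinate $i$ to $+1$ multiplies the density by a factor $1+e_i$. Under the base measure the $e_i$ are independent, with mean zero and variance $\Lambda-1$.

The difference of the two noisy densities is $\sum_{I\subset[n]}a_{|I|}\prod_{i\in I}e_i$, where

$$a_j=\sum_r\mu(r)\,\frac{r(r-1)\cdots(r-j+1)}{n(n-1)\cdots(n-j+1)}.$$

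Here $a_j=0$ for $j<K$, and $|a_j|\le2(K^2/n)^j$ for all $j$. The products $\prod_{i\in I}e_i$ are orthogonal. Bounding the $L^1$ norm by the $L^2$ norm and using $\binom nj\le(en/j)^j$ gives

$$4\delta^2\le4\sum_{j=K}^n\binom nj\Big(\frac{\Lambda K^4}{n^2}\Big)^j\le4\sum_{j\ge K}\Big(\frac{e\Lambda K^3}{n}\Big)^j\le4\sum_{j\ge K}4^{-j}.\qquad∎$$

**Construction.** Set

$$J=\lceil v\rceil,\qquad L=\lfloor d/J\rfloor,\qquad n=\lfloor L/4\rfloor,\qquad k=\ell=\lfloor\sqrt n\rfloor,\qquad\eta=\frac{v}{200J}.$$

Throughout, $L$ is large in terms of $t$. Use $J$ blocks with the masks of Lemma A.3. Each has length $1+2n+k\ell\le L$. Pad with $-1$ to total length $d$. The family consists of all choices of the $J$ secrets.

**Finite-state structure.** Use one state for off blocks and padding. Every other state is a triple consisting of a carried sign, a counter in $\{0,\dots,K^2\}$, and the current output. The flag of an on block has a fixed such state.

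Inside a mask, the carried sign is $\zeta$ or $\zeta'$, and the counter is the number of $+1$ entries still to come. The weight is drawn on entering the mask. Each entry is then $+1$ with probability equal to the remaining weight divided by the remaining length. At a copy of $y_j$, the carried sign is $\zeta\chi_{S\cap[j]}(y)$ and the counter is $0$.

These states form a Markov chain with $w=1+4(K^2+1)\le d$. Given the secrets, each state is a function of $x_0$, because the weight of a mask determines its sign. The encoder that returns the point mass at the state therefore gives a finite-state pair. It has the form required by Lemma A.2.

**Variance.** Estimate all flags, masks and padding by $-1$. Estimate each $y_j$ by the sign of the sum of its $\ell$ noisy copies, treating an off block as having $y=-\mathbf 1$. This last estimate errs with probability at most $e^{-\ell/(2\sigma_t^2)}$.

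Both $\zeta$ and $\zeta'$ are uniform, so (1) and Lemma A.3 give

$$t^2\mathcal V_{\rm CFM}(t)\le J\Big(4\eta(1+2\cdot16)+4Le^{-\ell/(2\sigma_t^2)}\Big).$$

We have $J\le vL$. Indeed, $J\le2v$ when $v\ge1$, and otherwise $J=1$ and $L=d\ge1/v$. The right side is therefore at most $v\,(0.66+4L^2e^{-\ell/(2\sigma_t^2)})$, which is at most $v$ for large $L$.

**Conclusion.** By Lemma A.3, $\min\{\delta^{-2},2^k\}/16\ge\exp(c_t(d/J)^{1/3})$ for some $c_t>0$ and all large $L$. Within this budget, Lemma A.2 gives

$$\mathbb E\,W_2^2(\hat q,q)\ge J\eta/8=v/1600.\qquad∎$$

### A.6. Proof of the Sharp Split Point (Theorem 4.1)

Let $p=\mathbb P(\mathcal N(0,1)>\sqrt b/\sigma_t)$ be the probability of misreading one patch by the sign of its sum. Let $\mu_i$ be the posterior mean of $a_i$ given its own noisy patch, under a uniform prior. For independent uniform signs, the $\mu_i$ are independent and $\mathbb E|\mu_i|=1-2p$. We use the noisy version of this product law as base measure.

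**Variance.** Reading each patch separately gives $t^2\mathcal V_{\rm CFM}(t)\le4bmp$.

For the reverse bound, take $i\in\Gamma$ and put $R_i=\prod_{j\in\Gamma\setminus\{i\}}\mu_j$. Under $q_\Gamma$, the joint density of $a_i=a$ and $x_t$ is $\frac12(1+a\mu_i)(1+aR_i)$. Since $|\Gamma|-1\ge m/3$, the Bayes error for $a_i$ is at least

$$\tfrac12\,\mathbb E\big[(1-|\mu_i|)(1-|R_i|)\big]\ge p\,(1-e^{-2mp/3}).$$

For $i\notin\Gamma$ the Bayes error equals $p$. The posterior variance of a sign is at least twice its posterior error probability. Also $2xe^{-2x/3}\le2$ for $x\ge0$. Hence, for every $\Gamma$,

$$2mp-2\le t^2\mathcal V_{\rm CFM}(t)/b\le4mp. \tag{8}$$

The zero estimator also gives $\bar{\mathcal V}(t)\le m$.

**Lower bounds.** The family is a single block with $n=k=m/3$, $\ell=\eta=1$ and no flag. The mask law $\nu_\pm$ is uniform on strings with product $\pm1$. In the first mask, the running product is a prefix product of that mask. In the second, it equals a suffix product of that mask. So the encoder has the required form.

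The noisy masks have densities $1\pm\prod_{i\le n}\mu_i$, which gives $\delta=(1-2p)^{m/3}$. By (8),

$$\delta^{-2}\ge e^{4mp/3}\ge e^{\bar{\mathcal V}(t)/3},\qquad 2^{m/3}\ge e^{\bar{\mathcal V}(t)/5}.$$

Since $1/8>1/10$, Lemma A.2 proves part (a) and the lower bound in part (b).

**Upper bound.** Reading each noisy patch by its sign passes the clean signs through $m$ independent binary symmetric channels. The inverse of one channel has $\ell^1$ operator norm $(1-2p)^{-1}$. Therefore every $q_\theta$ satisfies

$$\mathrm{TV}(q_\theta,q_\Gamma)\le(1-2p)^{-m}\,\mathrm{TV}(p_t^\theta,p_t).$$

Apply Theorem 3.2 with $\omega$ concentrated at $t$ and $\epsilon=(1-2p)^{2m}/50$. Pinsker's inequality gives expected error at most $1/10$, using $O(m^5(1-2p)^{-8m})$ queries.

If $\sigma_t\le\sqrt b$, then $p\le1/4$, and so $(1-2p)^{-1}\le e^{3p}$. By (8),

$$(1-2p)^{-8m}\le e^{24mp}\le e^{12\bar{\mathcal V}(t)+24}.$$

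This completes part (b).

**The transition.** With $b=\lceil2\sigma_\xi^2\log m\rceil$, we have $\sigma_t\le\sqrt b$ for large $m$, and the Gaussian tail estimate gives $mp=m^{\beta+o(1)}$. The exponent $\beta$ is negative for $t<\xi$ and positive for $t>\xi$. Part (c) now follows from (8) and part (b). ∎
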